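# How much can one importance weight explain? Dimension-free limits of poststratification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post-stratified importance sampling (PIS) replaces the integrand by its conditional mean given the importance ratio. For a Gaussian mean shift in $\mathbb R^d$, this divides the variance by a factor of order $d$ and leaves a simple regression. We ask whether these two benefits hold more generally. Smooth, bounded weights guarantee neither, but both follow when the log ratio is a polynomial of fixed degree $D$. Under a standard Gaussian proposal, conditioning on the exact weight moves the proposal by a mean squared Wasserstein distance of order at most $\min(d,D^{2/3})$. This order is attained for every $d$ and $D$, already by the conditional mean. The worst-case oracle gain for bounded weights therefore has order $\max(1,d/D^{2/3})$. The same exponent governs the regression: $\exp\{\Theta(D^{2/3})\}$ strata are necessary and sufficient, uniformly in $d$, to approximate the conditional mean of a Lipschitz integrand to a small fixed accuracy. For all strongly log-concave proposals, we prove a gain linear in the effective dimension and a dimension-free regression rate.

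**Keywords**: importance sampling, optimal transport, polynomials, poststratification, sliced inverse regression

## 1. Introduction

*Conditioning on the weight.* Importance sampling estimates $\mathbb E_p[h(\theta)]$ from draws $\theta\sim q$ in $\mathbb R^d$, using the ratio $W=p(\theta)/q(\theta)$. Yao and Tikhonov (2026) observe that the conditional mean
$$m(w)=\mathbb E[h(\theta)\mid W=w]$$
is the same under $p$ and $q$. Their PIS estimator learns $m$ by regression and integrates it against the law of $W$. Its oracle version, which knows $m$, averages $Wm(W)$ in place of $Wh(\theta)$.

To measure the benefit, they average both variances over all linear integrands of unit norm. Taking $h(\theta)=\theta$ and centering at $\mu=\mathbb E_p\theta$, this gives the *oracle gain*
$$G=\frac{\mathbb E_q[W^2\|\theta-\mu\|^2]}{\mathbb E_q[W^2\|m(W)-\mu\|^2]}\ \ge 1. \tag{1}$$
For $p=N(0,I_d)$ and $q=N(u,I_d)$, they obtain $G=(d+\|u\|^2)/(1+\|u\|^2)$.

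*Why one scalar need not be one-dimensional.* In that example the weight reveals a single coordinate. In general, the digits of one real number can encode all $d$ coordinates. Conditioning then removes little variance, and $m$ oscillates like a space-filling curve. This raises two questions about the reduction to one dimension:

1. How much of $\theta$ can the exact value of $W$ explain?
2. How many strata of $W$ are needed to resolve $m$?

*The degree of a ratio.* We say that the ratio has *degree at most $D$* if
$$W=\psi(f(\theta)),$$
where $f$ is a nonconstant polynomial of degree at most $D$ and $\psi$ is strictly monotone. Two distinct Gaussians give $D\le2$, whatever their covariances. A quartic lattice model with a Gaussian proposal gives $D\le4$. We impose no condition on the coefficients or critical points of $f$, and $f$ may depend on all coordinates.

*Outline of results.* For a standard Gaussian proposal, the worst-case answers are $\min(d,D^{2/3})$ units of variance (Theorem 1) and $\exp\{\Theta(D^{2/3})\}$ strata (Theorem 3). In particular, the oracle gain can first drop to a constant at degree of order $d^{3/2}$. Theorem 2 extends the gain of order $d$ to unbounded weights, log-concave proposals and hierarchical targets. Corollary 1 gives a regression rate that does not depend on $d$.

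### 1.1. Notation for the conditional laws

We take $p$ and $q$ normalized. Expectations without a subscript are under $q$. The letters $c,C$ denote positive absolute constants that may change from line to line. A positive density $e^{-V}$ is *$\alpha$-strongly log-concave* if $V(\theta)-\alpha\|\theta\|^2/2$ is convex. Rescaling $\theta$ reduces to $\alpha=1$.

Our main object is the Wasserstein distance between a continuous stratum and the whole proposal,
$$\Delta(w)=\mathcal W_2\big(q(\cdot\mid W=w),\,q\big).$$
Every 1-Lipschitz integrand, with any number of outputs, satisfies
$$\|m(w)-\mathbb E h\|\le\Delta(w). \tag{2}$$

A *tilt* is a probability density $\tilde p$ such that $\tilde p/q$ is a function of $W$. All tilts have the same conditional laws given $W$. Examples are $q$, $p$ and, when $\mathbb EW^2<\infty$, the density $p_2\propto p^2/q$.

## 2. Proposed approach: the information in one weight

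Write $T=f(\theta)$, and let $\rho$ be its density. Conditioning on $T$ is equivalent to conditioning on $W$. The conditional law is singular with respect to $q$, so the usual transport–entropy inequality says nothing about $\Delta$. We therefore blur the parameter while keeping the weight exact. Let
$$Y_s=\theta+\sqrt s\,Z,\qquad i_s=\log\frac{\rho(T\mid Y_s)}{\rho(T)},$$
where $Z\sim N(0,I_d)$ is independent of $\theta$ and both densities are computed under $q$. Then $\mathbb E\,i_s$ is the mutual information between $W$ and $Y_s$. Set $s_j=2^{-j}$.

**Lemma 1 (From information to transport).** *If $q$ is 1-strongly log-concave, then every tilt $\tilde p$ satisfies*
$$\big(\mathbb E_{\tilde p}\Delta(W)^2\big)^{1/2}\le2\sum_{j\ge0}\big(s_j\,\mathbb E_{\tilde p}\,i_{s_j}\big)^{1/2}.$$

**Lemma 2 (Information bounds).** *Suppose the ratio has degree at most $D$.*

1. *If $q=N(0,I_d)$, then $\mathbb E\,i_s\le CD^{2/3}+\frac12\log(1+1/s)$ for all $s>0$.*
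2. *If $q$ is 1-strongly log-concave and $\tilde p$ is a tilt, then $\mathbb E_{\tilde p}\,i_{s_j}\le CD\{\log(2D)+\mathrm{KL}(\tilde p\|q)+j\}$ for all $j\ge0$.*

The term $\frac12\log(1+1/s)$ is exactly the information carried by one linear coordinate. Nonlinearity adds at most $CD^{2/3}$.

*Where the exponent comes from.* Informally, to carry $k$ extra bits, $f$ must have about $2^k$ plateaus, each flat to relative precision $2^{-k}$. A random circle in Gaussian space crosses at least about $\sqrt k$ of them. Each crossing uses about $k$ zeros of the derivative of $f$ along the circle, and only $2D$ zeros are available. This suggests $k^{3/2}\lesssim D$. Appendix A.3 gives the proof.

## 3. Theoretical analysis

### 3.1. Oracle properties

**Theorem 1 (Sharp law).** *Let $q=N(0,I_d)$.*

1. *Every ratio of degree at most $D$ satisfies*
$$\mathbb E\big\|\mathbb E[\theta\mid W]\big\|^2\le\mathbb E\Delta(W)^2\le C\min(d,D^{2/3}).$$
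2. *For all $d,D\ge1$, there is a smooth target whose ratio has degree at most $D$, has no critical points, takes values in $[1/2,2]$, and satisfies*
$$\mathbb E\big\|\mathbb E[\theta\mid W]\big\|^2\ge c\min(d,D^{2/3}).$$

*Consequently, over ratios of degree at most $D$ with values in $[1/2,2]$,*
$$c\max(1,d/D^{2/3})\le\inf G\le C\max(1,d/D^{2/3}).$$

Taking $D\ge d^{3/2}$ shows that smoothness, nonsingular level sets and bounded weights together guarantee no more than a constant gain.

For unbounded weights, (1) emphasizes strata that are rare under $q$. The next result controls these strata too.

**Theorem 2 (Universal gain).** *Let $\tilde p$ be a tilt, and put $\kappa=\mathrm{KL}(\tilde p\|q)$. Assume one of the following.*

1. *The proposal is 1-strongly log-concave and the ratio has degree at most $D$. In this case set $d_0=0$.*
2. *The proposal is $N(0,I_d)$, and $\theta=(\eta,\beta)$ with $\eta\in\mathbb R^{d_0}$. The ratio is any measurable function of $(\eta,f(\eta,\beta))$, where $f$ is measurable and is a polynomial of degree at most $D$ in $\beta$ for each $\eta$.*

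*Then*
$$\mathbb E_{\tilde p}\Delta(W)^2\le C\big[d_0+D\{\log(2D)+\kappa\}\big].$$
*If $\mathbb EW^2<\infty$, then with $\kappa=\mathrm{KL}(p_2\|q)$,*
$$G\ge\frac{c\,\operatorname{tr}\operatorname{Cov}_q(\theta)}{d_0+D\{\log(2D)+\kappa\}}.$$

*Examples.* For the Gaussian mean shift, $\kappa=2\|u\|^2$, and we recover $G\ge cd/(1+\|u\|^2)$. In coordinates that standardize the proposal, the bound $G\ge cd/(1+\kappa)$ holds for every Gaussian pair with $\mathbb EW^2<\infty$.

Case (2) covers a Gaussian variational approximation to any posterior that is Gaussian given $d_0$ hyperparameters, such as the eight schools model. It also bounds $\Delta$ for a spherical Student-$t$ target and a shifted spherical Gaussian proposal, with $d_0=1$ and $D=2$.

### 3.2. The number of strata, and consistency

Partition the weight axis into finitely many intervals, called strata. Let $\bar m(W)$ be the mean of $h(\theta)$ under $q$ given the stratum that contains $W$.

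**Theorem 3 (Number of strata).** *Let $h$ be real-valued and 1-Lipschitz, and let the ratio have degree at most $D$. Suppose each stratum has proposal probability at most $1/K$, where $K\ge2$.*

1. *If $q$ is 1-strongly log-concave, then $\mathbb E(m-\bar m)^2\le C\sqrt D\,K^{-c/D}$.*
2. *If $q=N(0,I_d)$, then also $\mathbb E(m-\bar m)^2\le C\,(D^{2/3}/\log K)^{1/2}$.*

*Conversely, let $q=N(0,I_d)$, $h(\theta)=\theta_d$, $D\ge C$ and $d\ge D^{2/3}$. There is a ratio of degree at most $D$, with values in $[1/2,2]$, such that $\mathbb E(m-\bar m)^2\ge c$ for every partition into at most $\exp(cD^{2/3})$ intervals.*

The upper bounds lead to a simple estimate $\hat m$ from $S=2n$ independent proposal draws. Cut the weight axis into $\lfloor n^{1/4}\rfloor$ strata at the empirical quantiles of the first half of the sample. In each stratum, average $h$ over the second half.

**Corollary 1 (Dimension-free regression).** *Let $q$ be 1-strongly log-concave, let $h$ be real-valued and 1-Lipschitz, and let the ratio have degree at most $D$. For $S\ge C$, there is an event $\mathcal E$ of probability at least $1-Ce^{-c\sqrt S}$ such that*
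$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,\|\hat m-m\|^2_{L^2(q)}\Big]\le C\sqrt D\,S^{-c/D}.$$

Yao and Tikhonov (2026) assume $L_1$ consistency of the regression in their general consistency theorem. They verify it for a fixed problem with Gaussian residuals and with $m$ in a reproducing kernel Hilbert space, up to the prior mean. Corollary 1 obtains it from assumptions on $p$, $q$ and $h$ alone, and allows $d$ to grow arbitrarily fast with $S$.

## 4. Discussion

### 4.1. Relation to other work

*Subclassification.* The invariance of the law of $\theta$ given $W$ is the balancing property of the propensity score (Rosenbaum and Rubin, 1983). Cochran (1968) studied how many subclasses are needed for a single covariate. Theorem 3 treats a covariate that is itself a function of arbitrarily many variables.

*Sliced inverse regression.* The matrix $\Lambda=\operatorname{Cov}(\mathbb E[\theta\mid T])$ is the matrix estimated by Li (1991). The closest result we know is by Huang, Tian and Lin (2023). They bound its $\ell$th eigenvalue by $O(\log\ell/\ell)$, assuming a stability condition under which $O(\ell)$ slices resolve the conditional mean. For polynomial responses, Theorem 1 gives $CD^{2/3}/\ell$ with no such assumption. Theorem 3 determines how many slices are needed, in absolute rather than relative error.

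*Quantized observations.* For Gaussian $\theta$, the matrix $\Lambda$ is also the Fisher information of $T$ about the mean of $\theta$. Barnes, Han and Özgür (2020) show that its trace is $O(\min(d,k))$ for a $k$-bit statistic. That bound gives only $O(d)$ for a real-valued statistic. In their sense, Theorem 1 says that a polynomial of degree $D$ is worth order $D^{2/3}$ bits at best.

*Laws of polynomials.* Carbery and Wright (2001) and Kosov (2025) prove sharp dimension-free regularity for the marginal law of $f(\theta)$. We use their results, whereas our conclusions concern the conditional laws. We know of no earlier dimension-free bound on $\Delta$ for general polynomials.

*Borrowed techniques.* Restricting a polynomial to a random circle is the device of Kane (2011). Lemma 1 is a discrete version of the heat-flow argument of Otto and Villani (2000). Its contraction step, and the first variance bound in Lemma 4, are familiar from the proximal sampler (Chen et al., 2022). The lower bound combines random coding with the Chebyshev construction of Nisan and Szegedy (1994) and standard majority amplification.

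### 4.2. Limitations and future work

The quantity $G$ is an oracle gain, and we do not claim that a regression fitted to the same sample attains it. Corollary 1 measures error under the proposal, so it does not resolve extrapolation into unobserved tails. For strongly log-concave proposals, our bounds place the worst case of $\mathbb E\Delta^2$ between the orders $D^{2/3}$ and $D\log(2D)$. We have not closed this gap or optimized any constant.

## Appendix A. Proofs

*Overview.* Section A.1 states the results we cite, and Sections A.2–A.4 prove Lemmas 1 and 2. The exponent $2/3$ enters through Lemma 3. Sections A.5–A.8 prove the main results, with one construction serving both lower bounds. In all upper bounds we normalize $f$ so that $\mathbb ET=0$ and $\operatorname{Var}T=1$.

### A.1. Standard facts

**Fact 1** (Bakry et al., 2014; Saumard and Wellner, 2014). *Let $\nu$ be $\alpha$-strongly log-concave. For probability measures $\nu'$ and smooth functions $g$,*
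$$\mathcal W_2^2(\nu',\nu)\le\frac2\alpha\mathrm{KL}(\nu'\|\nu)\le\frac1{\alpha^2}\mathbb E_{\nu'}\Big\|\nabla\log\frac{d\nu'}{d\nu}\Big\|^2,\qquad \operatorname{Var}_\nu g\le\frac1\alpha\mathbb E_\nu\|\nabla g\|^2.$$
*If $g$ is $L$-Lipschitz, then $\mathbb E_\nu e^{t(g-\mathbb E_\nu g)}\le e^{t^2L^2/(2\alpha)}$ for all real $t$. The convolution $\nu*N(0,sI)$ is $(\alpha^{-1}+s)^{-1}$-strongly log-concave.*

**Fact 2.** *Let $P$ be a nonconstant polynomial of degree at most $D$ in a random vector with a log-concave density.*

(a) (Carbery and Wright, 2001.) *$\|P\|_4\le C^D\|P\|_2$.*

(b) (Kosov, 2025, Theorems 1.2 and 4.4.) *If $|\zeta|\le\varepsilon$ and $|\zeta'|\le1$, then $\mathbb E\zeta'(P)\le CD\,(\varepsilon/\operatorname{sd}P)^{1/D}$.*

Since $P$ has a density, (b) extends from smooth to Lipschitz $\zeta$ by mollification. Taking $\zeta'=\mathbf 1_A$, for a Borel set of Lebesgue measure $|A|$, gives
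$$\Pr(P\in A)\le CD\,(|A|/\operatorname{sd}P)^{1/D}. \tag{3}$$

**Fact 3** (Hypercontractivity; O'Donnell, 2014, Chapter 11). *If $X,X'$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$, where $0\le\varrho\le1$, then $\Pr(X\in A,X'\in A)\le\Pr(X\in A)^{2/(1+\varrho)}$.*

### A.2. Lemma 1

Fix $t$ and let $\nu=q(\cdot\mid T=t)$. Write $\nu_s,q_s$ for the convolutions with $N(0,sI)$, and put $H_s=\mathrm{KL}(\nu_s\|q_s)$. By Bayes' rule, $H_s=\mathbb E[i_s\mid T=t]$.

Couple the observations so that $Y_{2s}$ is $Y_s$ plus independent noise. Let $Q_y$ and $Q^\nu_y$ be the laws of $Y_s$ given $Y_{2s}=y$ when $\theta\sim q$ and $\theta\sim\nu$, respectively. The density of $Q_y$ is proportional to $q_s(x)e^{-\|x-y\|^2/(2s)}$, so it is $1/s$-strongly log-concave. Also $\nabla\log(dQ_{y'}/dQ_y)=(y'-y)/s$. Fact 1 gives $\mathcal W_2(Q_y,Q_{y'})\le\|y-y'\|$, and hence
$$\mathcal W_2(\nu_{2s}Q,\,q_s)=\mathcal W_2(\nu_{2s}Q,\,q_{2s}Q)\le\mathcal W_2(\nu_{2s},q_{2s}).$$
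Convexity of $\mathcal W_2^2$, Fact 1 and the chain rule for relative entropy give
$$\mathcal W_2^2(\nu_s,\,\nu_{2s}Q)\le2s\int\mathrm{KL}(Q^\nu_y\|Q_y)\,\nu_{2s}(dy)\le2sH_s.$$
Thus $\mathcal W_2(\nu_s,q_s)\le\mathcal W_2(\nu_{2s},q_{2s})+\sqrt{2sH_s}$.

Fact 1 also gives $\mathcal W_2(\nu_1,q_1)\le2\sqrt{H_1}$. Iterating and letting $s\downarrow0$, we obtain $\mathcal W_2(\nu,q)\le2\sum_j(s_jH_{s_j})^{1/2}$. A tilt does not change the law of $(\theta,Y_s)$ given $T$, so Minkowski's inequality in $L^2(\tilde p)$ finishes the proof. ∎

### A.3. Lemma 2(1)

Let $\theta,\xi$ be independent standard Gaussian vectors, and put $\dot T=\xi\cdot\nabla f(\theta)$. This is a nonconstant polynomial in $(\theta,\xi)$, so $\log|\dot T|$ is integrable by (3). The next lemma finds an interval around $T$ that is short relative to $|\dot T|$ and still has substantial probability.

**Lemma 3.** *There are random variables $J\in\mathbb Z$ and $R\ge0$, functions of $(\theta,\xi)$, such that*
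$$e^J\le e^R|\dot T|,\qquad\int_{T-e^J}^{T+e^J}\rho\ge e^{-R},\qquad\mathbb ER\le CD^{2/3},\qquad\mathbb E|J|\le CD^2.$$

*Proof.* Let $g(\phi)=f(\theta\cos\phi+\xi\sin\phi)$. This is a trigonometric polynomial of degree at most $D$, with $g(0)=T$ and $g'(0)=\dot T$. Its law is invariant under shifts of $\phi$. Let $F$ be the distribution function of $T$, set $\sigma=D^{-1/3}$, and define
$$A=\min_\pm|g(\pm\sigma)-T|,\qquad B=\min_\pm|F(g(\pm\sigma))-F(T)|.$$
The sign that attains the first minimum shows that $\int_{T-A}^{T+A}\rho\ge B$.

**Step 1: the rank moves in both directions.** Let $0<b\le1$. Two points of $[0,1]$ within distance $b$ lie in a common interval $[lb,(l+2)b]$ with $l$ an integer and $0\le l\le1/b$. The variable $F(T)$ is uniform. Apply Fact 3 with $\varrho=\cos\sigma$, for which $2/(1+\varrho)=1+\tau$ with $\tau=\tan^2(\sigma/2)\in[\sigma^2/4,1]$. This gives
$$\Pr(B\le b)\le2\cdot\frac2b\,(2b)^{1+\tau}\le16\,b^\tau.$$
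Hence $\mathbb E\log(1/B)\le64/\sigma^2$.

**Step 2: the value moves little in one direction.** Almost surely $g'(0)\ne0$, and $|g'(\phi)|$ is proportional to $\prod_l|e^{i\phi}-z_l|$, with at most $2D$ factors. Replacing $z_l$ by $1/\bar z_l$ changes only the constant, so we take all $|z_l|\le1$. Put $\ell_l(\phi)=\log|e^{i\phi}-z_l|$ and $r_l=|1-z_l|$, and let $|\phi|\le\sigma$.

- If $r_l\le2\sigma$, then $\ell_l(\phi)-\ell_l(0)\le\log(1+\sigma/r_l)\le\log(1+4\sigma^2/r_l^2)$.
- If $r_l>2\sigma$, then $|\ell_l''(\phi)|\le|e^{i\phi}-z_l|^{-2}\le4/r_l^2$. Therefore $\ell_l(\phi)-\ell_l(0)-\ell_l'(0)\phi\le2\sigma^2/r_l^2\le\log(1+4\sigma^2/r_l^2)$.

The sum of the linear terms from the second case is nonpositive on either $[0,\sigma]$ or $[-\sigma,0]$. Integrating $g'$ over that side gives
$$A\le|\dot T|e^\Xi,\qquad\Xi=\sum_l\log(1+4\sigma^2/r_l^2).$$
By shift invariance, we may average $\Xi$ over rotations of the $z_l$. We have $|e^{i\phi}-z|\ge|\phi-\arg z|/\pi$ whenever $|\phi-\arg z|\le\pi$. It follows that
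$$\mathbb E\Xi\le\frac{2D}{2\pi}\int_{\mathbb R}\log\Big(1+\frac{4\pi^2\sigma^2}{x^2}\Big)dx=4\pi D\sigma.$$

**Step 3: conclusion.** Take $J=\lceil\log A\rceil$ and $R=1+\Xi+\log(1/B)$. The first two claims hold, and $\mathbb ER\le C(D\sigma+\sigma^{-2})\le CD^{2/3}$.

By the Hermite expansion, the centered polynomials $g(\pm\sigma)-T$ have variance between $2(1-\cos\sigma)$ and $4$. Since $\sigma^{-1/D}\le C$, inequality (3) gives $\Pr(A\le e^{-x})\le CDe^{-x/D}$. Together with $\mathbb EA^2\le4$, this yields $\mathbb E|J|\le CD^2$. ∎

*A circle representation.* Given $Y_s$, the vector $\theta$ is $N(Y_s/(1+s),\delta^2I)$, where $\delta^2=s/(1+s)$. We can therefore write
$$\theta=\frac{Y_s}{1+s}+\delta(Z_1\cos\Phi+Z_2\sin\Phi),\qquad\xi=-Z_1\sin\Phi+Z_2\cos\Phi. \tag{4}$$
Here $Y_s,Z_1,Z_2,\Phi$ are independent, $Z_1$ and $Z_2$ are standard Gaussian, and $\Phi$ is uniform on the circle. The vector $\xi$ is standard Gaussian and independent of $(\theta,Y_s)$.

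Given $\mathcal C=(Y_s,Z_1,Z_2)$, we have $T=\Gamma(\Phi)$ for an almost surely nonconstant trigonometric polynomial $\Gamma$ of degree at most $D$. Moreover $\Gamma'(\Phi)=\delta\dot T$. Let $\rho_{\mathcal C}$ be the conditional density of $T$.

*Proof of Lemma 2(1).* The function $\Gamma$ takes each value at most $2D$ times. A change of variables gives $\mathbb E[\,|\Gamma'(\Phi)|\rho_{\mathcal C}(T)\mid\mathcal C]\le D/\pi$. By Jensen's inequality,
$$\mathbb E\log\rho_{\mathcal C}(T)\le\log(D/\delta)-\mathbb E\log|\dot T|.$$
Define the reference density
$$\tilde\rho(t)=c_0\sum_{j\in\mathbb Z}\frac1{(1+|j|)^2}\,\frac1{2e^j}\int_{t-e^j}^{t+e^j}\rho,$$
where $c_0$ is the absolute normalizing constant. Keeping only the term $j=J$ and using Lemma 3 gives $\tilde\rho(T)\ge c(1+|J|)^{-2}e^{-2R}/|\dot T|$. By data processing and the variational bound for mutual information,
$$\mathbb E\,i_s\le I(T;\mathcal C)\le\mathbb E\log\frac{\rho_{\mathcal C}(T)}{\tilde\rho(T)}\le\log\frac D\delta+2\,\mathbb ER+2\log(1+\mathbb E|J|)+C.$$
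The right side is at most $CD^{2/3}+\log(1/\delta)$. ∎

### A.4. Lemma 2(2)

**Lemma 4.** *Let $q$ be 1-strongly log-concave and $v_s=\operatorname{Var}(T\mid Y_s)$. Then $\mathbb E\,v_{s_j}^{-1/D}\le C^{j+1}$.*

*Proof.* **Step 1: unit noise.** Let $q_y$ be the law of $\theta$ given $Y_1=y$, which is 2-strongly log-concave. Let $M(y)$ and $v(y)$ be the mean and variance of $T$ under $q_y$. Differentiating gives $\nabla M=\operatorname{Cov}_{q_y}(T,\theta)$, so $\|\nabla M\|^2\le v/2$. The Poincaré inequality for $Y_1$ gives $\operatorname{Var}M\le\mathbb Ev$. Since $\operatorname{Var}M+\mathbb Ev=1$, we get $\mathbb Ev\ge1/2$. Also $\mathbb Ev^2\le\mathbb ET^4\le C^D$, so the Paley–Zygmund inequality yields
$$\Pr(v\ge1/4)\ge C^{-D}. \tag{5}$$

Next, $\nabla\log v(y)$ is the difference between the means of $q_y^*=(T-M(y))^2q_y/v(y)$ and $q_y$. By Jensen's inequality and Fact 2(a),
$$\mathrm{KL}(q_y^*\|q_y)\le\log\frac{\mathbb E_{q_y}(T-M(y))^4}{v(y)^2}\le CD.$$
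By Fact 1, $\log v$ is therefore $C\sqrt D$-Lipschitz. Thus $\log v(Y_1)$ is sub-Gaussian with variance proxy $CD$, and (5) forces $\mathbb E\log v\ge-CD$. The exponential bound in Fact 1, with $t=-1/D$, gives $\mathbb Ev^{-1/D}\le C$.

**Step 2: halving the noise.** Realize $Y_{s/2}$ as the average of $Y_s$ and a second observation $Y_s'$ with independent noise. This average is sufficient for $\theta$. Given $Y_s$, the vector $\theta/\sqrt s$ is 1-strongly log-concave, and $Y_s'/\sqrt s$ observes it with unit noise. Step 1, applied to the standardized polynomial, gives $\mathbb E[(v_s/v_{s/2})^{1/D}\mid Y_s]\le C$. Induction completes the proof. ∎

*Proof of Lemma 2(2).* Take $s=s_j$ and write $i_s=X_1+X_2+X_3$, where
$$X_1=\log\{\sqrt{v_s}\,\rho(T\mid Y_s)\},\qquad X_2=-\tfrac12\log v_s,\qquad X_3=-\log\rho(T).$$
We bound an exponential moment of each term.

- Given $Y_s$, the set where $\sqrt{v_s}\,\rho(\cdot\mid Y_s)>e^x$ has Lebesgue measure at most $\sqrt{v_s}\,e^{-x}$. By (3), $\Pr(X_1>x)\le CDe^{-x/D}$, so $\mathbb Ee^{X_1/(2D)}\le CD$.
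- Lemma 4 gives $\mathbb Ee^{2X_2/D}\le C^{j+1}$.
- Hölder's inequality and $\int(1+t^2)\rho=2$ give $\mathbb Ee^{X_3/4}=\int\rho^{3/4}\le C$.

Now apply the entropy inequality $\mathbb E_{\tilde p}X\le a\{\mathrm{KL}(\tilde p\|q)+\log\mathbb Ee^{X/a}\}$ with $a=2D$, $D/2$ and $4$, respectively, and add. ∎

### A.5. Theorem 1

Part (1) follows from (2), Lemmas 1 and 2(1), and the bound $\mathbb E\Delta^2\le2d$ given by the independent coupling.

For part (2), let $n\le d-1$ be a sufficiently large integer and $N=\lceil e^n\rceil$. Let $\varphi$ be the standard normal density, and define $b$ by $\int_b^\infty\varphi=1/N$. Then $b^2\sim2n$ and $\varphi(b)/b\sim1/N$.

**Step 1: a threshold polynomial.** Let $I_0=[-3b,\,b-1/b]$ and $I_1=[b,\,b+1/b]$. The increasing affine map from $I_0$ onto $[-1,1]$ sends $I_1$ into $[1+1/(2b^2),\,1+2/b^2]$. Composing with the Chebyshev polynomial of degree $\lceil2b\rceil$ sends $I_0$ into $[-1,1]$ and $I_1$ into $[2,C]$.

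Map $[-1,C]$ affinely onto $[0,1]$, and let $x_*$ be the image of $3/2$. Then compose with the polynomial $x\mapsto\Pr\{\mathrm{Binomial}(\ell,x)\ge\ell x_*\}$. By Hoeffding's inequality, some $\ell\le Cn$ yields a polynomial $P$ with
$$\deg P\le Cn^{3/2},\qquad|P|\le N^{-3}\text{ on }I_0,\qquad|P-1|\le N^{-3}\text{ on }I_1.$$

**Step 2: a random code.** Draw $a_1,\dots,a_N$ independently from $N(0,I_n/n)$. Probabilities in Steps 2 and 3 include this randomness. Put $x=(\theta_1,\dots,\theta_n)$ and $u=\|x\|/\sqrt n$. Define
$$y_i=(a_i\cdot x)\,\frac{3-u^2}2,\qquad f_0=\sum_{i=1}^Ni\,P(y_i),\qquad T=f(\theta)=f_0+\varepsilon\theta_d. \tag{6}$$
Here $\varepsilon\in(0,1/10]$ is an absolute constant, chosen in Section A.7. Each $y_i$ is cubic in $x$, so $\deg f\le C_0n^{3/2}$. Take $W\propto3+\tanh T$. After normalization $W\in[1/2,2]$, and $\partial W/\partial\theta_d>0$ everywhere.

The variables $z_i=a_i\cdot x/u$ are independent standard normals, independent of $\theta$. Moreover $y_i=\gamma z_i$, where
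$$\gamma=u(3-u^2)/2=1-(u-1)^2(u+2)/2.$$
Let $E_i$ be the event that $|u-1|\le n^{-1/2}$, that $y_i\in I_1$, and that $y_l\in I_0$ for all $l\ne i$. These events are disjoint.

The condition on $u$ has probability at least $c$ and implies $1-2/n\le\gamma\le1$. For such $u$, the interval $I_1/\gamma$ has length at least $1/b$ and lies in $[b,b+C/b]$. Thus $\Pr(y_i\in I_1\mid u)\ge c/N$, while $\Pr(y_l\notin I_0\mid u)\le\Pr(z_l\notin I_0)\le C/N$. Consequently
$$\Pr(E_i)\ge c_1/N,\qquad\text{and on }E_i:\quad|f_0-i|\le1/N,\quad a_i\cdot x\ge b/2. \tag{7}$$
The constant $c_1$ does not depend on $\varepsilon$.

**Step 3: decoding.** Let $\iota$ be the integer nearest to $T$. Set $a_\iota=0$ and $z_\iota=0$ if $\iota\notin\{1,\dots,N\}$. On $E_i\cap\{|\theta_d|\le1\}$ we have $\iota=i$. By (7), the positive part of $a_\iota\cdot x=uz_\iota$ has mean at least $cb$.

We claim that the negative part has mean at most $C$. The event $u>\sqrt3$ contributes at most $\mathbb E[u\mathbf 1_{u>\sqrt3}]\,\mathbb E\max_i|z_i|\le Cbe^{-cn}$. Now condition on a value $u\le\sqrt3$, so that $0\le\gamma\le1$. The events $z_i<-3b$ contribute at most $\sqrt3N\varphi(3b)\le C$ in total.

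When $z_i\in[-3b,0]$, the variable $T_{-i}=T-iP(y_i)$ is within $N^{-2}$ of $T$. It is conditionally independent of $z_i$, and $\Pr(z_i\in[-3b,0])\ge1/3$. Hence
$$\mathbb E\big[|z_i|\mathbf 1\{\iota=i,\,-3b\le z_i\le0\}\mid u\big]\le\Pr(|T_{-i}-i|\le0.6\mid u)\le3\Pr(|T-i|\le0.7\mid u).$$
The sum over $i$ is at most $6$. This proves the claim, so $\mathbb E[a_\iota\cdot x]\ge c\sqrt n$.

Since $\mathbb Ee^{n\|a_i\|^2/4}=2^{n/2}$ and $\log N\le n+1$, we have $\mathbb E\max_i\|a_i\|^2\le C$. Given the code $a=(a_i)$, the vector $a_\iota$ is a function of $T$. The Cauchy–Schwarz inequality therefore gives $\mathbb E\|\mathbb E[x\mid T,a]\|^2\ge cn$. Some fixed code satisfies the same bound.

**Step 4: conclusion.** Take $n=\min\{d-1,\lfloor(D/C_0)^{2/3}\rfloor\}$. If this is too small for the argument above, then $\min(d,D^{2/3})\le C$, and $f=\theta_1$ proves part (2).

Finally, suppose $W\in[1/2,2]$ and write $V=\mathbb E\|\mathbb E[\theta\mid W]\|^2\le d$. Then $\|\mu\|^2\le4V$. Up to factors of $4$, the numerator and denominator of (1) equal $d+\|\mu\|^2$ and $V+\|\mu\|^2$. Thus $G$ has order $d/V$, which gives the last assertion. ∎

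### A.6. Theorem 2

In case (1), the bound on $\Delta$ follows from Lemmas 1 and 2(2).

In case (2), the law $q(\cdot\mid W)$ is a mixture of the laws $q(\cdot\mid\eta,T)$. The mixing distribution is the same under $q$ and $\tilde p$. By convexity of $\mathcal W_2^2$,
$$\mathbb E_{\tilde p}\Delta^2\le d_0+\mathbb E_{\tilde p}\|\eta\|^2+\mathbb E_{\tilde p}\mathcal W_2^2\big(q(\beta\mid\eta,T),\,q(\beta)\big).$$
Fact 1 gives $\mathbb E_{\tilde p}\|\eta\|^2\le2d_0+4\kappa$. For the last term, apply case (1) for each $\eta$ to the tilt $\tilde p(\beta\mid\eta)$. The term is zero if $f(\eta,\cdot)$ is constant. By the chain rule, the conditional relative entropies average to at most $\kappa$. This proves the bound on $\Delta$.

For the gain, write $G=\mathbb E_{p_2}\|\theta-\mu\|^2/\mathbb E_{p_2}\|m-\mu\|^2$. Jensen's inequality gives $\mathrm{KL}(p\|q)\le\log\mathbb EW^2\le\mathbb E_{p_2}\log W$. Since $\kappa=2\mathbb E_{p_2}\log W-\log\mathbb EW^2$, we get $\mathrm{KL}(p\|q)\le\kappa$. Fact 1 then gives $\|\mu-\mathbb E\theta\|^2\le2\kappa$. By (2), the denominator is at most $2\mathbb E_{p_2}\Delta^2+4\kappa$.

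Let $d_q=\operatorname{tr}\operatorname{Cov}_q(\theta)$. The square root of the numerator is at least $\sqrt{d_q}-\mathcal W_2(p_2,q)\ge\sqrt{d_q}-\sqrt{2\kappa}$. This proves the claim when $\kappa\le d_q/8$. Otherwise it follows from $G\ge1$. ∎

### A.7. Theorem 3

Since $\psi$ is monotone, we may regard the strata as intervals partitioning the $T$-axis. For $g\in L^1(\mathbb R)$, let $\Pi g$ equal the Lebesgue average of $g$ on each bounded stratum, and zero on the unbounded ones. Put
$$\omega_s=\mathbb E\big\|\rho(\cdot\mid Y_s)-\Pi\rho(\cdot\mid Y_s)\big\|_1.$$

**Step 1: reduction to densities.** We show that
$$\mathbb E(m-\bar m)^2\le C(s+\sqrt{\omega_s}). \tag{8}$$
Assume $\mathbb Eh=0$, and let $U$ be $\mathbb E[h\mid Y_s]$ clipped to $[-M,M]$. Fact 1 gives $\operatorname{Var}(h\mid Y_s)\le s$ and $\mathbb Eh^4\le C$. Hence $\mathbb E(h-U)^2\le2s+C/M^2$.

Let $m_U$ and $\bar m_U$ be the conditional means of $U$ given $T$ and given its stratum. Then $m_U\rho=\mathbb E[U\rho(\cdot\mid Y_s)]$ and $\Pi(m_U\rho)=\bar m_U\Pi\rho$. In the identity
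$$(m_U-\bar m_U)\rho=\{m_U\rho-\Pi(m_U\rho)\}+\bar m_U(\Pi\rho-\rho),$$
each term on the right has $L^1$ norm at most $M\omega_s$. So $\mathbb E(m_U-\bar m_U)^2\le4M^2\omega_s$.

The difference of the two conditional expectations is an orthogonal projection. Therefore $\mathbb E(m-\bar m)^2\le2\mathbb E(h-U)^2+8M^2\omega_s$. Optimizing over $M$ gives (8).

**Step 2: part (1).** Call a stratum long if its length exceeds $K^{-1/2}$. At most $2K^{3/4}+2$ long strata meet $[-K^{1/4},K^{1/4}]$. By Chebyshev's inequality, all long strata together have probability at most $CK^{-1/4}$. They contribute at most twice this to $\omega_s$.

Let $\chi$ be the sign of $\rho(\cdot\mid Y_s)-\Pi\rho(\cdot\mid Y_s)$ on the other strata, and zero on the long ones. These other strata contribute $\int(\chi-\Pi\chi)\,\rho(\cdot\mid Y_s)$ to the $L^1$ norm. The function $(\chi-\Pi\chi)/2$ is bounded by $1$ and integrates to zero on each stratum, so its primitive is bounded by $K^{-1/2}$. By Fact 2(b), the contribution is at most $CD(Kv_s)^{-1/(2D)}$. Lemma 4 now gives
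$$\omega_{s_j}\le D\,C^{j+1}K^{-1/(4D)}.$$
Use (8) with $j=\lfloor c'\log K/D\rfloor$, where $c'$ is a small absolute constant.

**Step 3: Gaussian strata are short relative to the derivative.** Put $k=(\log K)/10$. Since $\mathbb E(m-\bar m)^2\le\operatorname{Var}h\le1$, we may assume $k\ge C_1D^{2/3}$ for a large absolute $C_1$. Let $\lambda(t)$ be the length of the stratum containing $t$. We claim that
$$\Pr\big(\lambda(T)>e^{-2k}|\dot T|\big)\le CD^{2/3}/k. \tag{9}$$
By Lemma 3 and Markov's inequality, we have $R\le k$ and $|J|\le e^k$ except with probability $CD^{2/3}/k+CD^2e^{-k}\le CD^{2/3}/k$. When both hold, the event in (9) implies
$$\lambda(T)>e^{J-3k}\quad\text{and}\quad T\in A_J,\qquad\text{where }A_j=\Big\{t:\int_{t-e^j}^{t+e^j}\rho\ge e^{-k}\Big\}.$$

A maximal disjoint family of intervals $[t-e^j,t+e^j]$ centered in $A_j$ has at most $e^k$ members. Their doubles cover $A_j$. Each double meets at most $4e^{3k}+2$ strata longer than $e^{j-3k}$. Summing over $|j|\le e^k$, these strata have total probability at most $18e^{5k}/K=18e^{-5k}$. This proves (9).

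**Step 4: part (2).** Use representation (4) with $\delta=e^{-k}$, so that $s\le2e^{-2k}$. Factor $|\Gamma'|$ as in Lemma 3, with at most $2D$ roots. Call an angle $\phi$ good if $\lambda(\Gamma(\phi))\le\delta|\Gamma'(\phi)|$ and $e^{i\phi}$ is at distance at least $\sqrt\delta$ from every root. By (9),
$$\Pr(\Phi\text{ is not good})\le CD^{2/3}/k+CD\sqrt\delta.$$
If $\phi$ is good, then $|(\log|\Gamma'|)'|\le4D/\sqrt\delta$ on $[\phi-2\delta,\phi+2\delta]$. So $\log|\Gamma'|$ varies there by at most $16D\sqrt\delta$, which is below $\log2$ for large $C_1$. Thus $\Gamma$ is monotone on this interval and moves by at least $\delta|\Gamma'(\phi)|$ in each direction. Its image contains the whole stratum of $\Gamma(\phi)$.

Cut the circle at the zeros of $\Gamma'$ and at the preimages of the stratum endpoints. Each resulting arc contributes one summand $g$ to $\rho_{\mathcal C}$. If the arc contains a good angle, then $g$ is supported on one whole stratum and varies on it by a factor at most $e^{16D\sqrt\delta}$. In that case $\|g-\Pi g\|_1\le CD\sqrt\delta\,\|g\|_1$. For every other arc, $\|g-\Pi g\|_1\le2\|g\|_1$. Since $\rho(\cdot\mid Y_s)=\mathbb E[\rho_{\mathcal C}\mid Y_s]$, we obtain
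$$\omega_s\le\mathbb E\|\rho_{\mathcal C}-\Pi\rho_{\mathcal C}\|_1\le CDe^{-k/2}+CD^{2/3}/k\le CD^{2/3}/k.$$
Part (2) follows from (8).

**Step 5: the converse.** Use construction (6) with $n$ as in Step 4 of Section A.5, so that $n\ge cD^{2/3}$. By (7), the sum $\sum_i\Pr(E_i\mid a)\in[0,1]$ is at least $c_1/2$ with probability at least $c_1/2$. By Markov's inequality we can fix such a code that also has $\max_i\|a_i\|^2\le C$. For this code,
$$\Pr(E_i)\le\Pr(a_i\cdot x\ge b/2)\le e^{-c_2n}.$$

Consider a partition into at most $e^{c_2n/2}$ intervals. Let $\mathcal I$ be the set of $i\le N$ for which $(i-\frac12,i+\frac12)$ lies in a single stratum. For large $n$, we have $\sum_{i\in\mathcal I}\Pr(E_i)\ge c_1/4$.

Since $f_0$ is independent of $h=\theta_d$, we have $\rho(t)=\varepsilon^{-1}\mathbb E\varphi((t-f_0)/\varepsilon)$ and $m\rho=-\varepsilon\rho'$. Once $1/N\le\varepsilon$, (7) gives $\rho(i)\ge\varphi(1)\Pr(E_i)/\varepsilon$.

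Fix $i\in\mathcal I$, so that $\bar m$ is constant on $(i-\frac12,i+\frac12)$. Each half of this interval contains a point where $\rho\le2\Pr(|T-i|<\frac12)$. If $\bar m\ge0$, integrate $\varepsilon\rho'+\bar m\rho$ from the left point to $i$. If $\bar m<0$, integrate its negative from $i$ to the right point. In both cases
$$\int_{i-1/2}^{i+1/2}|m-\bar m|\,\rho\ge\varepsilon\rho(i)-2\varepsilon\Pr\big(|T-i|<\tfrac12\big).$$
Summing over $\mathcal I$ gives $\mathbb E|m-\bar m|\ge c_1\varphi(1)/4-2\varepsilon$. Choose $\varepsilon=c_1\varphi(1)/16$ and apply Jensen's inequality. ∎

### A.8. Corollary 1

Put $L=\lfloor n^{1/4}\rfloor$. Let $\mathcal E$ be the event that every stratum has proposal probability in $[1/(2L),2/L]$ and contains at least $n/(4L)$ draws from the second half. The Dvoretzky–Kiefer–Wolfowitz and Chernoff inequalities give $\Pr(\mathcal E^c)\le Ce^{-c\sqrt S}$.

Condition on the first half and on the stratum counts $n_I$ of the second half. On $\mathcal E$, the conditional mean of $\|\hat m-\bar m\|^2_{L^2(q)}$ is
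$$\sum_I\frac{\Pr(W\in I)\operatorname{Var}(h\mid W\in I)}{n_I}\le\frac{4L}n\operatorname{Var}h\le\frac{4L}n.$$
Adding the bound of Theorem 3(1) with $K=L/2$ completes the proof. ∎
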